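\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Existence of Exponentially Correlated Spike Trains
in a Homogeneous Population}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Theories of the neuronal response to correlated input postulate $N$
spike trains with common rate $\nu$, Fano factor $F$ and correlation
coefficient $\rho$, whose auto- and cross-correlations are exactly
exponential with time scale $\tau_c$. We ask when such trains exist.
For $0\le\rho\le1$ and any $N$, they exist if and only if
$F\ge\max(0,1-2\nu\tau_c)$. For one train, our construction realizes
the pair correlation $1-e^{-\lambda|t|}$ in the whole admissible range
$\lambda\ge2\nu$, while the construction of Costin and Lebowitz needs
$\lambda\ge4\nu$. A single admissible train can be chosen mixing if
and only if $F>0$. For $\rho<0$ the elementary positivity conditions
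are sufficient outside an explicit corner of parameter space, which is
left undecided.
\end{abstract}

\maketitle

Any positive definite function is the covariance of a Gaussian
current, but spikes come in whole units, and this restricts the
correlations that spike trains can have. Moreno, de la Rocha, Renart
and Parga \cite{Mor02,Mor08} computed the firing rate of a leaky
integrate-and-fire neuron whose afferent trains have exponential auto-
and cross-correlations with one time constant. They allowed
sub-Poisson trains and negative correlations, and then replaced the
summed input by a Gaussian current. In this letter we ask for which
parameters the postulated trains exist.

Generators of correlated spikes based on Poisson clusters or on
fluctuating rates \cite{Kuh03,Bre09,Tro13} give Fano factors $F\ge1$.
Below that value one meets the realizability problem of statistical
mechanics \cite{Kun07}, where positivity of the pair density and of
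the power spectrum is in general not sufficient \cite{Yam61}. The
closest result is due to Costin and Lebowitz \cite{Cos04}. For one
process of rate $\nu$ with pair correlation $1-e^{-\lambda|t|}$, they
noted that the standard necessary conditions hold for
$\lambda\ge2\nu$. They realized it for $\lambda\ge4\nu$, that is for
$F\ge1/2$, by a process that is both renewal and determinantal. Zhang
and Torquato \cite{Zha20} matched the end point $\lambda=2\nu$
numerically. We know of no existence proof for
$2\nu\le\lambda<4\nu$, and of no earlier determination of the
admissible parameters of a population.

For a population with one rate, one Fano factor and one correlation
coefficient we show the following: 1) if the cross-correlations are
nonnegative, the trains exist exactly when
$F\ge\max(0,1-2\nu\tau_c)$, whatever their number and their
correlation coefficient; 2) in particular the whole range
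$\lambda\ge2\nu$ is realizable; 3) a single admissible train can be
made mixing if $F>0$, whereas at $F=0$ it must contain a hidden clock;
and 4) with negative cross-correlations the positivity conditions
still suffice, except possibly in the corner given in
eq.~(\ref{corner}).

\vspace{0.3cm}
\noindent
{\bf The population model and its statistics.}
Consider $N$ jointly stationary spike trains of rate $\nu>0$ with the
covariances used in \cite{Mor02},
\begin{eqnarray}
C_{ii}(t)&=&\nu\,\delta(t)+\nu\,\frac{F-1}{2\tau_c}\,e^{-|t|/\tau_c},
\nonumber\\
C_{ij}(t)&=&\nu\,\frac{\rho F}{2\tau_c}\,e^{-|t|/\tau_c}
\qquad(i\ne j).
\label{cov}
\end{eqnarray}
Here $\tau_c>0$, while $F\ge0$ and $\rho\in[-1,1]$ are the Fano factor
and the correlation coefficient of the counts in long windows. If
$F=0$ or $N=1$ we put $\rho=0$. The parameters are {\it realizable} if
a jointly stationary and ergodic family of trains obeys
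eq.~(\ref{cov}). Define
\begin{equation}
x=2\nu\tau_c,\qquad A=\frac{1-F}{x},\qquad B=-\frac{\rho F}{x}.
\end{equation}
The density of pairs of distinct spikes at lag $t$ is
$\nu^2(1-Ae^{-|t|/\tau_c})$ within a train and
$\nu^2(1-Be^{-|t|/\tau_c})$ between two trains. The sum of all trains
has the same form, with rate $N\nu$, amplitude
$\bar A=[A+(N-1)B]/N$ and Fano factor
\begin{equation}
F_{tot}=F[1+(N-1)\rho]=1-Nx\bar A .
\end{equation}
Since pair densities and variances are nonnegative, every stationary
realization, ergodic or not, satisfies
\begin{equation}
F\ge1-x,\qquad \rho F\ge-x,\qquad F_{tot}\ge0 .
\label{nec}
\end{equation}

\medskip\noindent
{\bf Theorem 1.} {\it Let $N\ge1$, $F\ge0$ and $0\le\rho\le1$. The
parameters are realizable if and only if $F\ge1-2\nu\tau_c$.}

\medskip\noindent
{\bf Theorem 2.} {\it Let $N=1$ and $F\ge\max(0,1-2\nu\tau_c)$. A
mixing realization exists if and only if $F>0$.}

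\medskip
For $k>0$ with fractional part $\theta$, write
$v(k)=\theta(1-\theta)$. This is the least variance of an integer
random variable of mean $k$.

\medskip\noindent
{\bf Theorem 3.} {\it Let $N\ge2$, $F>0$ and $\rho<0$ satisfy
eq.~(\ref{nec}), and put $k_0=N(1-F)$. The parameters are realizable,
except possibly when}
\begin{equation}
1<k_0\le Nx<\lceil k_0\rceil
\quad\mbox{\it and}\quad F_{tot}<\frac{v(k_0)}{k_0}.
\label{corner}
\end{equation}

\vspace{0.3cm}
\noindent
{\bf The analytical construction.}
Time is measured in units of $\tau_c$, so that $\nu=x/2$. We first
reduce the problem to extreme values of the parameters, and then build
the extreme populations cell by cell.

{\it Three elementary operations.} Each operation acts independently
on every spike and has a parameter $\gamma\in(0,1]$. Such operations
preserve ergodicity and mixing \cite{Dal08}.

(a) Thinning \cite{Kun07}. Keep the spike with probability $\gamma$.
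Then $x$ becomes $\gamma x$, and $A$ and $B$ are unchanged.

(b) Delay. With probability $1-\gamma$, delay the spike by an
exponential time of mean $1/\gamma$. This is the law that appears in
the self-decomposition of an exponential variable \cite{Gav80}. Its
characteristic function is $(1-i\omega)/(1-i\omega/\gamma)$. The
Fourier transforms of the exponential terms in eq.~(\ref{cov}) are
proportional to $1/(1+\omega^2)$, and they get multiplied by the
squared modulus of this function. Hence $\tau_c$ becomes
$\tau_c/\gamma$ while $\nu$, $F$ and $\rho$ are unchanged. So $x$ can
always be increased at fixed $F$ and $\rho$.

(c) Relabeling (here $\gamma=0$ is allowed). With probability
$1-\gamma$, move the spike to a uniformly chosen train. Then $x$,
$\bar A$ and $F_{tot}$ are unchanged, and $A-B$ is multiplied by
$\gamma^2$.

{\it Joining cells.} Divide the time axis into cells. A cell of length
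$\ell$ receives a state $r=(r_1,\dots,r_N)$ from a finite subset of
$[0,\infty)^N$. Using fresh randomness, it produces spike trains
$\xi_i$ on $[0,\ell)$ and the state $r'$ of the next cell. On
$[0,\ell]$ define the measures
\begin{equation}
\eta_i=\xi_i+r_i'\,\delta_\ell,\qquad m=dt+\delta_\ell ,
\end{equation}
and the functions $p(t)=e^{-t}$ and $K(s,t)=e^{-|s-t|}$. Unless
otherwise stated, densities on a cell refer to $m$ or $m\otimes m$.

\medskip\noindent
{\bf Lemma 1.} {\it Suppose that $r$ has the same law at all cell
boundaries, and that in every cell:

(i) $\langle\eta_i|r\rangle$ has density $\nu+(r_i-\nu)p$;

(ii) $\langle\eta_i\otimes\eta_j\rangle$, without the pairs of a spike
with itself, has density $\nu^2+H_{ij}K$ on $[0,\ell)\times[0,\ell]$,
for a fixed symmetric matrix $H$.

Then the trains have rate $\nu$ and pair densities
$\nu^2+H_{ij}e^{-|s-t|}$ on the whole line.}

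\medskip\noindent
{\it Proof.} At the atom, (i) reads
$\langle r_i'-\nu|r\rangle=e^{-\ell}(r_i-\nu)$. Hence
$\langle r_i\rangle=\nu$ and the rates equal $\nu$. By iteration,
given everything before a cell boundary, the rate of train $j$ at any
time $t$ after it is $\nu+(r_j-\nu)e^{-t}$. Pairs in one cell are
covered by (ii). For $s<\ell<t$, (ii) at the atom gives the pair
density
\[
\nu^2+[\langle\xi_i(s)r_j'\rangle-\nu^2]e^{-(t-\ell)}
=\nu^2+H_{ij}e^{-(t-s)}.\quad\Box
\]

{\it Tokens.} Take $\ell=2$. A {\it token} belongs to one neuron and
receives a position in $[0,2]$. At a position $t<2$ it becomes a
spike. At the position $2$ it is carried into the next cell, where it
is called {\it old}. A token created in the present cell is {\it new}.

Let $\varepsilon$ denote a fresh exponential variable of mean one. For
$0\le u<2$, the position $\min(u+\varepsilon,2)$ has density
$p_u(t)=e^{-(t-u)}1_{t\ge u}$. Averaging over $u$ uniform in $[0,2]$,
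put
\begin{equation}
q=\langle p_u\rangle=\frac{1-p}{2},\qquad
c=\langle p_u\otimes p_u\rangle-q\otimes q .
\end{equation}
Both marginals of $c$ vanish. The integral over $u$ gives
$\langle p_u\otimes p_u\rangle=(K-p\otimes p)/4$. Together with
$p+2q=1$, this yields
\begin{eqnarray}
K&=&p\otimes p+4\,q\otimes q+4c,
\label{id1}\\
(1-K)/2&=&p\otimes q+q\otimes p-2c .
\label{id2}
\end{eqnarray}

Every old token will have density $p$ and every new token density $q$.
We use two couplings with these marginals.

New tokens are {\it synchronized} if they share one uniform $u$ and
are otherwise independent, with density $p_u$. Two of them have joint
density $q\otimes q+c$.

An old and a new token are {\it linked} as follows. Order two
independent uniform points of the cell as $U_1<U_2$, and take the
positions $U_1$ and $\min(U_2+\varepsilon,2)$. Their joint density at
$s<t$ is
\begin{equation}
\frac12\int_s^te^{-(t-u)}du=\frac{1-K(s,t)}{2}.
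\label{link}
\end{equation}
The old token takes the later position with probability $q(U_1)$, and
the earlier one otherwise. As $U_1$ has density $(2-t)/2$, the density
of the old token on $[0,2]$ is
\begin{eqnarray*}
&&\frac{2-t}{2}\,[1-q(t)]+\int_0^tq(s)\,\frac{1-e^{-(t-s)}}{2}\,ds\\
&&=\frac{(2-t)(1+e^{-t})+t-2(1-e^{-t})+te^{-t}}{4}=e^{-t}.
\end{eqnarray*}
By eq.~(\ref{id2}) the two marginals add up to $p+q$, so the new token
has density $q$. The same identity shows that the joint density of the
old and the new token is
\begin{equation}
p\otimes q+d,\qquad d(s,t)+d(t,s)=-2c(s,t).
\label{d}
\end{equation}
At most one token of a linked pair is carried over.

{\it The cell rule.} Let $0<x\le1$, and let $r_i\in\{0,1\}$ be the
number of old tokens of neuron $i$. Independently of $r$, the neuron
receives $M_i\in\{0,1\}$ new tokens. The $M_i$ are exchangeable, with
\begin{equation}
\langle M_i\rangle=x,\qquad {\rm Cov}(M_i,M_j)=4h\quad(i\ne j).
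\end{equation}
If $r_i=M_i=1$, the two tokens of neuron $i$ are linked. All other
tokens are called {\it lone}. Some of them are synchronized or linked
in disjoint groups, by a rule given below that is symmetric in the
neurons. Once the groups are chosen, different groups and ungrouped
tokens are placed independently. Thus $r'\in\{0,1\}^N$, and $\eta_i$
counts the tokens of neuron $i$.

The state $0$ can be reached in one step from every state. So the
chain has a unique stationary law, which is therefore exchangeable. We
use the stationary chain and shift the cells by a uniform phase. The
resulting trains are stationary and ergodic.

Condition (i) holds because $r_ip+xq=\nu+(r_i-\nu)p$. In particular
$\langle r_i\rangle=\nu$. By eq.~(\ref{link}), the pair density within
one neuron is $\nu x(1-K)/2=\nu^2(1-K)$. This is (ii) for $i=j$, with
\begin{equation}
A=1,\qquad F=1-x .
\label{edge}
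\end{equation}

For $i\ne j$ let $y={\rm Cov}(r_i,r_j)$. Let $a$ be the probability
that $i$ and $j$ have synchronized new tokens, and $b$ the probability
that an old token of $i$ is linked to a new token of $j$. Independent
placement would give the density
$\langle(r_ip+M_iq)\otimes(r_jp+M_jq)\rangle$. Adding the effect of
the couplings, with eq.~(\ref{d}) and exchangeability, we find that
$\langle\eta_i\otimes\eta_j\rangle$ has density
\begin{equation}
\nu^2+y\,p\otimes p+4h\,q\otimes q+(a-2b)\,c .
\label{cross}
\end{equation}
Its value at $(2,2)$ is $\langle r_i'r_j'\rangle=\nu^2+y$, so
\begin{equation}
y=y\,p(2)^2+4h\,q(2)^2+(a-2b)\,c(2,2).
\label{fix}
\end{equation}
It is now enough to achieve the balance
\begin{equation}
a-2b=4h .
\label{bal}
\end{equation}
Indeed, eqs.~(\ref{id1}) and (\ref{fix}) with $K(2,2)=1$ then give
$y=h$, and eq.~(\ref{cross}) becomes $\nu^2+hK$. Lemma 1 yields
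eq.~(\ref{cov}) with $F=1-x$ and $\rho F=4h/x$.

{\it Nonnegative cross-correlations (proof of Theorem 1).} Necessity
is part of eq.~(\ref{nec}). Let first $0\le F<1$. By (b) we may assume
$x=1-F$. With probability $\rho$ let all $M_i$ equal one Bernoulli
variable of mean $x$, and otherwise let them be independent. Then
$h=\rho x(1-x)/4$, as required. Put
\begin{equation}
\kappa=\frac{h}{[(1-\nu)^2+h]\,(\nu^2+h)} .
\end{equation}
This is a probability, because the denominator exceeds the numerator
by $[\nu(1-\nu)-h]^2$. In each cell, with probability $\kappa$,
synchronize all lone new tokens. No other couplings are made between
lone tokens. Then $b=0$ and
\[
a=\kappa\,[(1-\nu)^2+y]\,\langle M_iM_j\rangle
=4h\,\frac{(1-\nu)^2+y}{(1-\nu)^2+h}.
\]
The right side of eq.~(\ref{fix}) is thus affine in $y$. Its slope is
at most $e^{-4}+1/4<1$, since $c(2,2)$ is the variance of a variable
with values in $[0,1]$. So the solution $y=h$ is the only one, and
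eq.~(\ref{bal}) holds.

For $F\ge1$ a standard cluster construction suffices
\cite{Kuh03,Bre09,Tro13}. Choose a bounded random integer $n\ge1$ with
$\langle n^2\rangle=F\langle n\rangle$. Common Poisson events, of rate
$\rho\nu/\langle n\rangle$, give the same number $n$ of spikes to every
train. Private Poisson events, of rate $(1-\rho)\nu/\langle n\rangle$
for each train, give $n$ spikes to that train only. Each event draws
its own $n$, and each spike is delayed by its own $\varepsilon$. The
difference of two delays has density $e^{-|t|}/2$, which gives
eq.~(\ref{cov}). This process is mixing. $\Box$

{\it Removing the clock (proof of Theorem 2).} If $F=0$, the count
$n(T)$ in $(0,T]$ has variance $\nu(1-e^{-T})$. We use the argument of
Aizenman, Goldstein and Lebowitz \cite{Aiz01}: bounded variance
implies $n(T)-\nu T=X(T)-X(0)$, where $X(t)$ is a fixed function of
the train shifted by $t$. Since $n(T)$ is an integer,
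$e^{2\pi iX(T)}=e^{-2\pi i\nu T}e^{2\pi iX(0)}$, and this excludes
mixing.

The case $F\ge1$ was settled above. For $0<F<1$ we may assume $x=1-F$,
by (b). We give a rule for cells of length $\ell\le2$, with states
$r\in\{0,x\}$. The cell places at most two points in $[0,\ell]$. Those
before $\ell$ are spikes, and $r'=x$ exactly when there is a point at
$\ell$. The rule is specified by densities with respect to
$m_x=x\,dt+\delta_\ell\le m$.

If $r=0$, place one point with density $(1-p)/2$, or else none. This
density has mass at most $\ell/2\le1$. If $r=x$, place two points
$s<t$ with density $(1-K)/2$, or one point with density
\[
\frac{1+p(t)}{2}-\int\frac{1-K(s,t)}{2}\,m_x(ds)\ \ge\ \frac{2-\ell}{2},
\]
or else none. The inequality follows from $m_x\le m$ and
$\int K(s,t)\,m(ds)=2-p(t)$. We must check that the probability left
for ``none'' is nonnegative. At $\ell=2$ the rule describes a linked
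pair whose spikes are kept with probability $x$, so this probability
is $(1-x)^2(1-e^{-2})/2>0$. By continuity it is positive for all
$\ell$ in some interval $[\ell_0,2]$ with $0<\ell_0<2$.

With respect to $m$, the density of $\langle\eta|r\rangle$ is
$\nu(1-p)$ for $r=0$ and $\nu(1+p)$ for $r=x$, which is (i). The state
changes with probability $(1-e^{-\ell})/2$, so the uniform law on
$\{0,x\}$ is stationary for every $\ell$. Under that law the density
in (ii) is $x^2(1-K)/4=\nu^2(1-K)$.

Now let the cell boundaries form a stationary renewal process with
lengths uniform in $[\ell_0,2]$. Lemma 1 applies conditionally on the
boundaries. The train regenerates at each boundary with $r=0$, and the
cycle length has a density and a finite mean. A stationary
regenerative process with such cycles is mixing \cite{Tho00}. $\Box$

{\it Negative cross-correlations.} We first construct the populations
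in which the total number of new tokens fluctuates least.

\medskip\noindent
{\bf Lemma 2.} {\it For $N\ge2$ and $0<k\le N$, the parameters
$x=k/N$, $F=1-x$, $F_{tot}=v(k)/k$ are realizable.}

\medskip\noindent
{\it Proof.} Write $k=n+\theta$ with $n=\lfloor k\rfloor$. Let $S=n+1$
with probability $\theta$ and $S=n$ otherwise. Give new tokens to a
uniformly chosen set of $S$ neurons. Then
\begin{equation}
v(k)={\rm Var}\,S=Nx(1-x)+4N(N-1)h .
\label{varS}
\end{equation}
Comparison with the binomial variance shows that $h\le0$. If
eq.~(\ref{bal}) holds, then $F_{tot}=1-x+4(N-1)h/x=v(k)/k$.

In each cell, with probability $\kappa$, link lone old tokens to lone
new tokens by a uniformly chosen matching of maximal size. Nothing is
synchronized, so $a=0$ and we need $b=-2h$. The stationary law is
unique and hence continuous in $\kappa$, and $b=0$ at $\kappa=0$. It
therefore suffices to prove $b\ge-2h$ at $\kappa=1$.

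Let $R=\sum_ir_i$. At $\kappa=1$ there are $\min(R,S)$ links in all,
so $\langle\min(R,S)\rangle=N\nu x+N(N-1)b$. By eq.~(\ref{varS}) and
$\langle R\rangle=k/2$, the inequality $b\ge-2h$ is equivalent to
\begin{equation}
\langle(R-S)_+\rangle\le\theta(1-\theta)/2 .
\label{need}
\end{equation}
Every link produces a spike, so $R'\le\max(R,S)$. Hence
$R\le\lceil k\rceil$ in the stationary state. This proves
eq.~(\ref{need}) for $\theta=0$.

For $\theta>0$ the left side is $(1-\theta)P$, where $P$ is the
probability that $R=n+1$. If $n=0$, then $P=\langle R\rangle=\theta/2$.
Let $n\ge1$. A linked pair carries a token over with probability
$(1+e^{-2})/2<0.6$, an unlinked new token with probability $q(2)<0.6$,
and an unlinked old token with probability $p(2)<0.14$. The event
$R'=n+1$ can occur in two ways. Either $S=n+1$ and each of $n+1\ge2$
independent pairs or single tokens carries a token over, or $S=n$,
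$R=n+1$ and the unlinked old token is carried over. Thus
$P\le0.36\,\theta+0.14\,P$, and $P<\theta/2$. $\Box$

\medskip\noindent
{\it Proof of Theorem 3.} Here $B>0$. The sign of $A-B$ depends only
on $F$ and $\rho$, and we distinguish two cases.

Let $A\le B$. By (b) we may assume $x=-\rho F$, so that $B=1$ and
$\bar A\le1$. If $\bar A\ge0$, Theorem 1 provides a single train of
rate $N\nu$ and amplitude $\bar A$, because $F_{tot}\ge0$. If
$\bar A=1$, assign its spikes to the neurons independently and
uniformly. If $0\le\bar A<1$, put
\[
w(t)=\frac{(1-\bar A)e^{-t}}{1-\bar Ae^{-t}}
=(1-\bar A)\sum_{j\ge1}\bar A^{\,j-1}e^{-jt}.
\]
Take an independent stationary renewal process whose intervals have
the survival function $w'(t)/w'(0)$. It is mixing, and it has no point
in a window of length $t$ with probability $w(t)$. Assign all spikes
in each of its intervals to one uniformly chosen neuron. The result is
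ergodic. Its cross pair density is
$\nu^2(1-\bar Ae^{-t})[1-w(t)]=\nu^2(1-e^{-t})$, and the pair density
of the sum then fixes the correct autocorrelation.

If instead $\bar A<0$, then $1-A>N$. At the times of a Poisson process
of unit rate, draw a label that equals each of $1,\dots,N$ with
probability $1/(1-A)$, and $0$ otherwise. Neuron $i$ fires as a Poisson
process of rate $\nu(1-A)$ while the label is $i$, and is silent at
other times. The pair densities are $\nu^2(1-Ae^{-|t|})$ and
$\nu^2(1-e^{-|t|})$, as required.

Now let $A>B$, so that $0<k_0<N$. The population of Lemma 2 has $A=1$
and $\bar A=\phi(k)$, where $\phi(k)=[k-v(k)]/k^2$. This function is
continuous, with $\phi=1$ on $(0,1]$ and $\phi(N)=1/N$. At $x=1-F$ the
target has $A=1$ and $0<B<1$. Its summed amplitude there is
$\bar A_0=(1-F_{tot})/k_0$, which lies in $(1/N,1)$.

If $F_{tot}\ge v(k_0)/k_0$, that is if $\bar A_0\le\phi(k_0)$, choose
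$k\in[k_0,N]$ with $\phi(k)=\bar A_0$. Thinning the population of
Lemma 2 with $\gamma=k_0/k$ gives the target at $x=1-F$, and (b) gives
all larger $x$. This case includes every $k_0\le1$.

Otherwise $k_0>1$ is not an integer, and outside the corner
(\ref{corner}) we have $Nx\ge\lceil k_0\rceil$. Choose
$k\in(k_0,\lceil k_0\rceil]$ with $v(k)/k=F_{tot}$. The population of
Lemma 2 has the right $F_{tot}$, and its Fano factor is $1-k/N<F$.
Relabeling moves that Fano factor continuously to $1-(1-F_{tot})/N$,
which exceeds $F$ because $A>B$. So some $\gamma$ gives the right $F$,
and hence the right $\rho$. Finally, (b) raises $k/N$ to $x$. $\Box$

\vspace{0.3cm}
\noindent
{\bf Results and comparison with renewal trains.}
The extreme train, $N=1$ and $x=1$, has a short description. Cut time
into cells of length $1/\nu$. In each cell draw a uniform time and
schedule a spike after an exponential delay of mean $1/(2\nu)$. If the
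spike would fall outside the cell, hold it over. In a cell that
receives a held spike, draw two uniform times instead: fire the held
spike at the earlier one, and schedule the new spike from the later
one. This train has pair correlation $1-e^{-2\nu|t|}$ and power
spectrum
\begin{equation}
\frac{\nu\,\omega^2}{\omega^2+4\nu^2}.
\end{equation}
Thinning it fills the range left by \cite{Cos04}. Its clock cannot be
removed, by Theorem 2, yet it leaves no peak in the spectrum. The same
concealment is known for uniformly perturbed lattices \cite{Kla20},
whose correlations have finite range.

No renewal train obeying eq.~(\ref{cov}) has $F<1/2$, whatever its
amplitude $A$. To see this, let $0<A\le1$ and $\tau_c=1$, and compute
as in \cite{Cos04} the Laplace transform of the interval density,
\[
\frac{\nu[1+(1-A)z]}{z^2+[1+\nu(1-A)]z+\nu}.
\]
A nonnegative density requires real poles, which means
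$\nu A\le(1-\sqrt\nu)^2$. For $\nu\le1$ it follows that
$1-F=2\nu A\le2\min[\nu,(1-\sqrt\nu)^2]\le1/2$. For $\nu>1$ it follows
that $1-A>1/\sqrt\nu$. The zero $z_0=-1/(1-A)$ then exceeds
$-\sqrt\nu$, which lies between the poles, and the denominator at
$z_0$ is $A/(1-A)^2>0$. So the transform vanishes to the right of both
poles, which is impossible.

The firing rate computed in \cite{Mor02} depends on the correlations
through $\tau_c$ and a magnitude $\alpha$. For one population with
equal synaptic weights, $\alpha=F_{tot}-1$. Theorem 1 gives the exact
range of this parameter. It is $\alpha\ge-\min(1,2\nu\tau_c)$ for
independent trains. If cross-correlations are allowed, it is
$\alpha\ge-\min(1,2N\nu\tau_c)$, as one sees by distributing the
spikes of one train at random. The value $\alpha=-1$, identified as a
lower bound in \cite{Mor08}, is therefore attained by independent
trains as soon as $2\nu\tau_c\ge1$. Independent renewal trains cannot
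go below $\alpha=-1/2$.

The assumption of a common rate cannot simply be dropped. Take two
trains with $\nu_1=4$, $\nu_2=1$ and $F=\rho=1$, and replace $\nu$ by
$\sqrt{\nu_1\nu_2}$ in $C_{12}$, as in \cite{Mor02}. The pair
densities are positive and the spectral matrix is positive
semidefinite for every $\tau_c$. In a window of length $1/6$, the
difference of the two counts would have mean $1/2$ and variance at
most $1/6+4\tau_c$. An integer variable of mean $1/2$ has variance at
least $1/4$ \cite{Yam61,Cos04}. Hence these trains do not exist for
$\tau_c<1/48$.

Two problems remain. One is to find the admissible region for
correlated populations with different rates. The other is the corner
(\ref{corner}), for which we have neither a construction nor an
obstruction. It requires $\rho<0$ and $2\nu\tau_c<1$, with $F$ within
$1/N$ of its lower bound $1-2\nu\tau_c$ and $F_{tot}<1/(4k_0)$. In
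particular, for $2\nu\tau_c\ge1$ the conditions (\ref{nec}) are
necessary and sufficient for either sign of $\rho$.

\end{document}
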